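# Diophantine Posterior Contraction Rates of the Indian Buffet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Indian buffet process (IBP) and the phylogenetic Indian buffet process (pIBP) are priors on binary factor matrices with an unbounded number of columns. In the usual binary factor model, all factors share one loading variance, which is learned from the data. In this paper, we ask what the posterior does when the true factors are not equally strong. It remains consistent for the covariance matrix, at a rate decided by Diophantine approximation. With $p$ measurements, the exact contraction exponent is $(w+1)/(3w+2)$, where $w$ is the Diophantine exponent of the vector of strengths. The typical rate for $d$ factors is $p^{-d/(3d-1)}$, and the worst rate, $p^{-1/3}$, occurs at nearly equal strengths. For random strengths, the error and the number of factors have a joint limit law given by a random lattice, and the coverage of credible balls tends to zero. As soon as one ratio of strengths is irrational, the noise variance is underestimated in the limit. In a growing two-group population, matching upper and lower bounds show that the correct tree reduces the squared error by a factor of order $(n/\log n)^{4/5}$.

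**Bayesian Nonparametrics, Indian Buffet Process, Posterior Contraction, Diophantine Approximation, Random Lattices.**

## 1 Introduction

The Indian buffet process (IBP) [9] allows a Bayesian factor analysis to leave the number of binary factors unspecified. The phylogenetic Indian buffet process (pIBP) [17] also uses a tree that relates the individuals. Both are commonly combined with a linear Gaussian likelihood in which every loading has the same variance $\sigma_A^2$.

The frequentist study of these posteriors began with Chen, Gao and Zhao [5], who proved upper bounds on contraction rates and obtained a smaller bound under a well-specified tree. Li et al. [14] improved the bounds for sparse factor matrices. Both papers assume that the true factors have a common loading variance, and [5] regards the prior on that variance as asymptotically unimportant.

In applications, there is no reason for two factors to be equally strong. What does the posterior do when they are not? The model has a way to cope. It can make $\sigma_A^2$ small and represent a factor of strength $\theta_l$ by $k_l\approx\theta_l/\sigma_A^2$ identical columns, so the truth lies in the Kullback–Leibler support of the prior. However, the $k_l$ are integers, and every column costs prior mass. For two factors, a good fraction with denominator $k$ typically approximates $\theta_2/\theta_1$ to within $k^{-2}$. Balancing a prior cost $k$ against a likelihood cost $pk^{-4}$ suggests $p^{1/5}$ factors and an error of $p^{-2/5}$.

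In this paper, we prove that this calculation gives the right order, and we determine the contraction exponent for every vector of strengths and every number of factors. We also identify the limit of the posterior. It does not simply repeat the true columns: it spreads over many spurious ones according to an entropy principle and uses them to absorb part of the noise. To our knowledge, the dependence of these posteriors on the arithmetic of the strengths has not been studied before. The same mechanism operates in the correctly specified model, where it shows that not knowing $\sigma_A^2$ can change the rate.

Section 2 describes the model and Section 3 the priors. Section 4 gives the contraction rates, and Section 5 the limit theorems. Section 6 discusses related work and the correctly specified model. All proofs are in the supplement that follows the references.

## 2 Problem Setting

### 2.1 Notation

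For a vector $v$, let $|v|=\sum_i|v_i|$, and let $\|v\|$ be its Euclidean norm. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute entry. The letters $c,C,M$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Probability and expectation under the truth are $P_0$ and $E_0$. A sequence of events $U$ holds *with high posterior probability* if $E_0\Pi(U\mid X)\to1$.

### 2.2 Binary Factor Model with Unequal Strengths

We observe $p$ measurements on $n$ individuals. The fitted model is $X=ZA+E$, where $Z$ is a binary matrix with $n$ rows and $K$ nonzero columns. The entries of $A$ and $E$ are independent centered Gaussians with variances $s=\sigma_A^2$ and $t=\sigma_X^2$. Thus the $p$ columns of $X$ are independent $N(0,\Sigma)$ vectors, where
$$\Sigma=sG+tI,\qquad G=ZZ^{T}.$$

The data are generated in the same way, except that the loadings of the $l$th true factor have their own variance $\theta_l>0$, called its *strength*. The true covariance is
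$$\Sigma_0=\sum_{l=1}^d\theta_lz_lz_l^{T}+t_0I. \tag{1}$$
We assume that $t_0>0$, that $2\le d<n$, and that the columns $z_1,\dots,z_d\in\{0,1\}^n$ of $Z_0$ are linearly independent.

### 2.3 The Diophantine Exponent

Define $w=w(\theta)\in[0,\infty]$ as the infimum of the numbers $w'\ge 0$ for which some $c>0$ satisfies
$$|h\cdot\theta|\ge c|h|^{-w'}\quad\text{for all }h\in\mathbb Z^d\text{ with }h\cdot\theta\ne0. \tag{2}$$
The following facts are classical [3, 21].

* If $\theta$ is *commensurable*, that is, a multiple of an integer vector, then $w=0$. Otherwise $w\ge1$.
* We have $w=d-1$ for almost every $\theta$. The same holds when the $\theta_l$ are algebraic and linearly independent over $\mathbb Q$.
* For $d=2$ and irrational $\theta_2/\theta_1$, the number $w+1$ is the irrationality exponent of this ratio. It can take any value in $[2,\infty]$.

We call $\theta$ *badly approximable* if $|h\cdot\theta|\ge c|h|^{-(d-1)}$ for all nonzero $h\in\mathbb Z^d$. Examples are $(1,\sqrt2)$ and $(1,2^{1/3},4^{1/3})$.

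## 3 The Prior

### 3.1 IBP and pIBP

Place the individuals at the leaves of a rooted tree, all at distance $1$ from the root, with leaf edges of positive length. Given $q\in(0,1)$, a column is generated as follows. The root has value $0$. Along an edge of length $e$, a $0$ becomes a $1$ with probability $1-(1-q)^e$, and a $1$ is inherited. Let $P(z\mid q)$ be the resulting law at the leaves. Given $\alpha$, pIBP draws one column for each point $q$ of a Poisson process with intensity $\alpha\,dq/q$ on $(0,1)$; these points are the stick-breaking weights of [22]. The star tree gives IBP. As in [5], we take $\alpha\sim\mathrm{Gamma}(1,1)$.

For nonzero $z\in\{0,1\}^n$, let $m_z$ be the number of columns equal to $z$. Then $K=|m|$ and $G=G(m)=\sum_zm_zzz^T$. Given $\alpha$, the $m_z$ are independent Poisson variables with means $\alpha\lambda(z)$, where
$$\lambda(z)=\int_0^1P(z\mid q)\,\frac{dq}q>0 .$$
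Each leaf is Bernoulli$(q)$, so $\sum_z\lambda(z)z_i=1$ for each $i$, and $H=\sum_z\lambda(z)\le n$. Put $\nu(z)=\lambda(z)/(1+H)$. Integrating out $\alpha$ gives, as in [14],
$$\Pi(m)=\frac{|m|!}{1+H}\prod_z\frac{\nu(z)^{m_z}}{m_z!}. \tag{3}$$

### 3.2 Priors on the Variances

The variables $Z,s,t$ are independent under $\Pi$. We assume that $s$ and $t$ have fixed, bounded, continuous and positive densities $\pi_A$ and $\pi_X$ on $(0,\infty)$, and that
$$s\log\pi_A(s)\to-b\quad\text{as }s\to0,\quad\text{for some }b\in[0,\infty).$$
This covers exponential and log-normal priors, for which $b=0$, and inverse gamma priors, for which $b>0$.

## 4 Posterior Contraction Rates of IBP and pIBP

In Sections 4.1, 4.2 and 5, we fix $n$, $Z_0$, $t_0$ and an arbitrary tree, and let $p\to\infty$. The sample covariance matrix then has error of order $p^{-1/2}$, whatever the strengths.

### 4.1 A General Method

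The rates follow from two lemmas. The first says that a good integer approximation to the direction of $\theta$ bounds both the error and the number of factors.

**Lemma 4.1.** *Let $\theta$, which may depend on $p$, lie in a compact subset of $(0,\infty)^d$. Suppose that sequences $x\ge1$, $k\in\mathbb Z^d$ and $Q$ satisfy*
$$x+p\,|k/x-\theta|^2+\log p\le Q=o(p).$$
*Then, with high posterior probability,*
$$\|\Sigma-\Sigma_0\|_F\le M\sqrt{Q/p},\qquad K\asymp 1/s\le MQ,$$
*where $M$ does not depend on the sequences.*

The second lemma is deterministic. It says that an approximate integer relation among the strengths cannot be resolved unless $s$ is small.

**Lemma 4.2.** *There is $c>0$, depending only on $Z_0$, with the following property. For every $h\in\mathbb Z^d$ with $h\cdot\theta\ne0$ and every $(Z,s,t)$,*
$$\frac1s\ge\frac c{|h\cdot\theta|}\qquad\text{or}\qquad\|\Sigma-\Sigma_0\|_F\ge c\,\frac{|h\cdot\theta|}{|h|}.$$

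### 4.2 Posterior Contraction Rates

Let $a(\theta)$ be the supremum of the numbers $a$ such that $\|\Sigma-\Sigma_0\|_F\le p^{-a}$ with high posterior probability.

**Theorem 4.1.** *For every $\theta\in(0,\infty)^d$,*
$$a(\theta)=\frac{w(\theta)+1}{3w(\theta)+2},$$
*where the right side is $1/3$ if $w(\theta)=\infty$.*

Thus the parametric exponent is attained only for commensurable strengths. Already for two factors, the set of possible exponents is $[1/3,2/5]\cup\{1/2\}$. The slowest rate does not require exotic numbers, since a small departure from equal strengths produces it.

**Theorem 4.2.** *(i) For every compact $\Theta\subset(0,\infty)^d$ there is $M$ such that*
$$\sup_{\theta\in\Theta}E_0\Pi\big(\|\Sigma-\Sigma_0\|_F>Mp^{-1/3}\mid X\big)\to0 .$$
*(ii) There are $\delta,c>0$ such that, for $\theta=(1+\delta p^{-1/3},1,\dots,1)$, we have $\|\Sigma-\Sigma_0\|_F\ge cp^{-1/3}$ with high posterior probability.*

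The lower bound in Theorem 4.1 is attained along a subsequence of $p$. For typical strengths, both bounds hold along the whole sequence.

**Theorem 4.3.** *If $\theta$ is badly approximable, then with high posterior probability,*
$$\|\Sigma-\Sigma_0\|_F\asymp p^{-\frac d{3d-1}},\qquad K\asymp p^{\frac{d-1}{3d-1}}.$$
*If the $\theta_l$ are linearly independent over $\mathbb Q$ and $w(\theta)=d-1$, both relations hold up to factors $p^{o(1)}$.*

### 4.3 Two-Group Tree

To see the effect of the tree, we let $n$ grow in the two-group setting of [5]. Let $n$ be a multiple of $4$, split the individuals into halves $S_1,S_2$, and let $z_1,z_2$ be their indicators. A two-group tree has two internal nodes at a fixed distance $\eta\in(0,1)$ from the root, each carrying $n/2$ leaves. We call it *correct* if its groups are $S_1,S_2$, and *crossed* if each of its groups contains half of $S_1$ and half of $S_2$. Put
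$$\ell=\begin{cases}\log n&\text{for pIBP with the correct tree},\\ n&\text{for IBP, and for pIBP with the crossed tree}.\end{cases}$$

**Theorem 4.4.** *Fix $t_0$ and a badly approximable $(\theta_1,\theta_2)$. Let $n\to\infty$ and $p/n\to\infty$. For each of the three priors, with high posterior probability,*
$$\|\Sigma-\Sigma_0\|_F^2\asymp n^2\Big(\frac\ell p\Big)^{4/5},\qquad G_{ii}\asymp\Big(\frac p\ell\Big)^{1/5}\quad\text{for all }i.$$

Since the bounds are two-sided, the correct tree reduces the squared error by a factor of exact order $(n/\log n)^{4/5}$, while the crossed tree leaves its order unchanged. The correct tree helps by making copies of the true factors cheap, so it also increases the number $G_{ii}$ of factors assigned to each individual.

## 5 Limiting Behavior of the Posterior

### 5.1 The Factors and the Noise Variance

For $\mu=(\mu_z)_{z\neq0}$ with nonnegative real entries, define
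$$J(\mu)=\sum_z\mu_z\log\frac{\mu_z}{|\mu|\,\nu(z)},\qquad \mathcal F=\{(\mu,t):\mu\ge0,\ t\ge0,\ G(\mu)+tI=\Sigma_0\}.$$
Let $\mathcal C$ be the set of nonzero columns $z$ such that any two distinct individuals in $z$ share a true factor. It contains every singleton and every nonempty subset of a true factor.

**Theorem 5.1.** *The function $J$ has a unique minimizer $(\mu^*,t^*)$ on $\mathcal F$. It satisfies $t^*<t_0$, and $\mu_z^*>0$ exactly when $z\in\mathcal C$. If $\theta$ is not commensurable, then in posterior probability,*
$$s\to0,\qquad t\to t^*,\qquad s\,m_z\to\mu^*_z\quad\text{for every }z.$$

The likelihood cannot distinguish the points of $\mathcal F$, and the prior selects one that is never the truth. Every nonempty subset of every true factor makes up a positive fraction of the posterior columns, and the noise variance is underestimated.

### 5.2 A Random Lattice Limit

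Let $\mathcal L$ be a random lattice of covolume one in $\mathbb R\times\mathbb R^{d-1}$, distributed according to the $\mathrm{SL}_d(\mathbb R)$-invariant probability measure. Let $(\xi,\zeta)$ minimize
$$x+\|v\|^2/x^2\quad\text{over the points }(x,v)\in\mathcal L\text{ with }x>0. \tag{4}$$
The minimizer is almost surely unique, and its law depends only on $d$. For symmetric $Y$, put $\|Y\|_0^2=\frac14\operatorname{tr}\{(\Sigma_0^{-1}Y)^2\}$. This is the quadratic approximation to the Kullback–Leibler divergence at $\Sigma_0$.

**Theorem 5.2.** *Draw $\theta$ from any density on $(0,\infty)^d$, then $X$ from the model (1), and then $(Z,s,t)$ from the posterior. Let $Q=p^{(d-1)/(3d-1)}$ and $\epsilon=p^{-d/(3d-1)}$. There are positive functions $c_1,c_2$ of $\theta$, given in the proof, such that*
$$\left(\frac K{c_1(\theta)Q},\ \frac{\|\Sigma-\Sigma_0\|_0^2}{c_2(\theta)\epsilon^2}\right)\ \longrightarrow\ \left(\xi,\frac{\|\zeta\|^2}{\xi^2}\right)\quad\text{in distribution}.$$
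*Moreover, there are matrices $\Sigma_p(\theta)$, not depending on $X$, such that $\|\Sigma-\Sigma_p(\theta)\|_F/\epsilon\to0$ in probability.*

To first order, the error is therefore all bias, and the posterior spread does not reflect it.

**Corollary 5.1.** *In the setting of Theorem 5.2, take a Frobenius ball of smallest radius that contains $\Sigma$ with posterior probability at least $0.95$, and multiply its radius by any fixed constant. The probability that this ball contains $\Sigma_0$ tends to zero.*

## 6 Discussion

### 6.1 Related Work

The closest work is [5] and [14], which give upper bounds for factors of equal strength. Contraction rates for factor models with continuous sparse loadings are obtained in [18, 19], where no integrality constraint arises. The constraint also disappears if every factor has its own variance, as in the sparse factor model of [13]. With that change, the prior mass of a $1/p$-neighborhood of the truth is polynomial in $p$ for fixed $n$, and the argument of Lemmas A.1 and A.2 gives the rate $\sqrt{\log p/p}$.

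Lemma 4.1 uses the testing method of [8], and the quantity $Q$ in it plays the role of the index of resolvability of Barron and Cover [1]. Excluding a set through its small prior mass is a standard route to lower bounds [4]. Theorem 5.1 is a conditional limit theorem in the spirit of Csiszár [7]. Inconsistency for the number of components is known for mixture models [2, 16].

Arithmetic properties of a parameter have appeared in other statistical problems. Cover [6] tested whether a mean is rational, and Poland and Hutter [20] studied convergence over countable Bernoulli classes. Johnstone and Raimondo [11] showed that rates in boxcar deconvolution depend on the Diophantine properties of the known kernel width. Here the arithmetic is introduced by the fitted model and its prior, and the estimation problem itself is regular. The use of lattice equidistribution to obtain a limit law for an integer optimization problem follows Marklof's work on Frobenius numbers [15].

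### 6.2 Equal Strengths with Unknown Variance

Repeated columns act as factors of unequal strength, so the same mechanism affects the correctly specified model. Let $F_j$ be the Fibonacci numbers. Suppose that the true factor matrix has $F_j$ copies of the indicator of $S_1$ and $F_{j+1}$ copies of the indicator of $S_2$, and that both true variances equal $1$. Write $K_0=F_{j+2}$ for its number of columns and $G_0$ for its similarity matrix. Consecutive Fibonacci numbers are coprime, so $G_0$ is not a multiple of a smaller integer matrix.

**Theorem 6.1.** *Under IBP with the variance priors of Section 3.2, there is $\delta>0$ with the following property. If $j\to\infty$, $n\ge4$ is any sequence of even numbers, and $p\le\delta nK_0^5$, then with high posterior probability,*
$$\|ZZ^T-G_0\|_F^2\ge n^2K_0^2/64 .$$

For known variances, Theorem 4.3 of [5] bounds the same loss by $MK_0^4n^3/p$ when $nK_0^2=o(p)$. At $p\asymp nK_0^5$, that bound is of order $n^2/K_0$. Hence not knowing the variances can increase the loss by a factor of order at least $K_0^3$.

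Theorem A.2 in the supplement to the arXiv version of [5] states that the known-variance bound persists when the variances are unknown. Taking $n=2K_0$ and exponential priors in Theorem 6.1 shows that this extension needs further conditions. Its proof reuses a test constructed for known variances. The example does not concern the known-variance theorems of [5].

---

# Supplement

## A Proofs

### A.1 Preparatory Lemmas

Let $R(\Sigma)$ be the likelihood ratio of $\Sigma$ to $\Sigma_0$, and let $D=\int R\,d\Pi$. Since $E_0\int_UR\,d\Pi=\Pi(U)$, every event $U$ and every $B$ satisfy
$$E_0\Pi(U\mid X)\le P_0(D<e^{-B})+e^B\,\Pi(U). \tag{A.1}$$
The following lemmas are proved in Section B. In the first two, $n$ and $\theta$ may vary along the sequence.

**Lemma A.1.** *Let $k\in\mathbb Z^d$ and $x>0$ satisfy $\rho:=\max_l|k_l/(x\theta_l)-1|\le1/4$. Let $\mathcal N$ be the event that $Z$ consists of $k_l$ copies of each $z_l$ and that $xs$ and $t/t_0$ lie in $[1,1+1/(np)]$. If $B\ge1+dp\rho^2$ and $B\to\infty$, then*
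$$P_0\big(D\ge\Pi(\mathcal N)e^{-CB}\big)\to1$$
*for a universal constant $C$.*

For $x\ge1$, formula (3) and the assumptions of Section 3.2 give
$$\Pi(\mathcal N)\ge\frac{e^{-Cx}}{(1+n)(np)^2}\prod_l\nu(z_l)^{k_l}. \tag{A.2}$$

**Lemma A.2.** *Suppose that $\|\Sigma_0\|_\infty\le C_0$, $\log n\le B=o(p)$, $B\to\infty$ and $P_0(D\ge e^{-B})\to1$. Then there is $M=M(C_0)$ such that, with high posterior probability,*
$$\|\Sigma-\Sigma_0\|_\infty\le M\sqrt{B/p},\qquad\|G\|_\infty\le MB.$$

The next lemma is a form of the classical transference principle [3, Chapter V].

**Lemma A.3.** *If (2) holds with $w'>0$, then for every $Q\ge1$ there are $x\in[Q,2Q]$ and $k\in\mathbb Z^d$ with $|k-x\theta|\le CQ^{-1/w'}$.*

**Lemma A.4.** *In the setting of Section 4.3, let $u=z_1-z_2$. For large $n$ and all $y>0$, the following hold.*

*(a) $\nu(z_l)\ge e^{-C\ell}$ for $l=1,2$.*

*(b) For IBP and the crossed tree, $\Pi(u^TGu\ge n^2y)\le2e^{-ny/4}$.*

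*(c) For the correct tree, $\Pi(u^TGu\ge n^2y\text{ and no column meets both }S_1\text{ and }S_2)\le2n^{-2y}$.*

*For IBP, (a) and (b) hold for every even $n$.*

**Lemma A.5.** *Fix $n$ and $\theta$.*

*(a) The assertions of Theorem 5.1 about the minimizer $(\mu^*,t^*)$ hold.*

*(b) For every $\delta>0$ there are $\tau>0$ and $r\in(0,\tau/2)$ with the following property. Let $s>0$ and $s+\|\Sigma-\Sigma_0\|_F\le r$. Let $G$ be a symmetric integer matrix such that $\Sigma-sG\in\mathbb RI$, with $G_{ij}\ge0$ wherever $(\Sigma_0)_{ij}=0$. Then there are a nonnegative integer vector $m$ and a number $t$ such that*
$$\Sigma=sG(m)+tI,\quad G(m)-G\in\mathbb ZI,\quad|t-\tau|\le s,\quad J(sm)\le J(\mu^*)+\delta.$$

### A.2 Proofs of Lemmas 4.1 and 4.2

Since $Z_0$ has rank $d<n$, the integer matrices $z_1z_1^T,\dots,z_dz_d^T,I$ are linearly independent. Hence there are an integer $N_0\ge1$ and linear functionals $L_1,\dots,L_d$, with integer coefficients in the matrix entries, such that
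$$L_l(I)=0,\qquad L_l(z_jz_j^T)=N_0\mathbf 1\{j=l\}.$$
Thus $L_l(\Sigma_0)=N_0\theta_l$ and $L_l(\Sigma)=sL_l(G)\in s\mathbb Z$. If $\Sigma$ is close enough to $\Sigma_0$, then $sL_1(G)\ge N_0\theta_1/2$, and so
$$c/s\le\|G\|_\infty\le K\le\operatorname{tr}G\le(\operatorname{tr}\Sigma)/s\le C/s. \tag{A.3}$$

*Proof of Lemma 4.1.* The assumptions give $\rho\le C\sqrt{Q/p}\to0$ and $|k|\le Cx$. By Lemma A.1 and (A.2), $P_0(D\ge e^{-CQ})\to1$. Lemma A.2 and (A.3) now give the result. ∎

*Proof of Lemma 4.2.* Put $L=\sum_lh_lL_l$. Then $L(\Sigma)\in s\mathbb Z$ and
$$|L(\Sigma)-N_0\,h\cdot\theta|\le C|h|\,\|\Sigma-\Sigma_0\|_F.$$
If the right side is at least $N_0|h\cdot\theta|/2$, the second alternative holds. Otherwise $L(\Sigma)\ne0$, and therefore $s\le|L(\Sigma)|\le2N_0|h\cdot\theta|$. ∎

### A.3 Proofs of Theorems 4.1–4.4

*Proof of Theorem 4.2.* For (i), take any sequence of vectors $\theta\in\Theta$. Let $x=p^{1/3}$ and $k_l=\lfloor x\theta_l\rfloor$. Then Lemma 4.1 applies with $Q=Cp^{1/3}$.

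For (ii), apply Lemma 4.1 with $x=1$, $k=(1,\dots,1)$ and $Q=2\delta^2p^{1/3}$. This gives $1/s\le2M\delta^2p^{1/3}$, with $M$ independent of $\delta\le1$. Take $h=(1,-1,0,\dots,0)$, so that $h\cdot\theta=\delta p^{-1/3}$. If $2M\delta^3<c$, the first alternative of Lemma 4.2 fails, and the second is the assertion. ∎

*Proof of Theorem 4.1.* Suppose that (2) holds with $w'>0$. Put $\gamma=w'/(3w'+2)$ and $Q=p^\gamma$. The pair $(x,k)$ of Lemma A.3 satisfies
$$p|k/x-\theta|^2\le CpQ^{-2-2/w'}=CQ.$$
By Lemma 4.1, with high posterior probability,
$$\|\Sigma-\Sigma_0\|_F\le Mp^{-(1-\gamma)/2},\qquad K\asymp1/s\le Mp^\gamma. \tag{A.4}$$
Here $(1-\gamma)/2=(w'+1)/(3w'+2)$. If $w=\infty$, (A.4) holds with $\gamma=1/3$ by the previous proof. Letting $w'\downarrow w$ when $w$ is finite, we obtain $a(\theta)\ge(w+1)/(3w+2)$ in all cases.

For the converse, suppose first that $w>0$, and let $0<w''<w$. Since (2) fails at exponent $w''$ for every $c$, there is a sequence of integer vectors $h$ with $h\cdot\theta\ne0$ such that
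$$T:=1/|h\cdot\theta|\to\infty,\qquad|h|\le T^{1/w''}.$$
Take $p=\lfloor(cT/(2M))^{1/\gamma}\rfloor$, with $c$ from Lemma 4.2 and $M,\gamma$ from (A.4). Along this sequence, (A.4) excludes the first alternative of Lemma 4.2. Hence, with high posterior probability,
$$\|\Sigma-\Sigma_0\|_F\ge cT^{-1-1/w''}\ge c'p^{-\gamma(1+1/w'')}.$$
Thus $a(\theta)\le\gamma(1+1/w'')$. Now let $w''\uparrow w$, and let $w'\downarrow w$ if $w$ is finite.

Finally, let $w=0$, so that $\theta=k/x$ for a fixed integer vector $k$ and some $x>0$. Consider the event that $Z$ consists of $k_l$ copies of each $z_l$, with $|xs-1|\le p^{-1/2}$ and $|t-t_0|\le p^{-1/2}$. It has prior mass at least $c/p$, and on it $\log R$ has bounded mean and variance. The last step in the proof of Lemma A.1 then gives $P_0(D\ge1/(p\log p))\to1$.

On the other hand, for small $r$, the inequality $\|\Sigma-\Sigma_0\|_F\le r$ forces $L_1(G)\ge1$. Given $Z$, it confines $s$ to an interval of length $Cr$. Given $(Z,s)$, it confines $t$ to an interval of length $2r$. Its prior mass is therefore at most $Cr^2$. By (A.1), its posterior mass tends to zero when $r=p^{-a}$ with $a>1/2$. ∎

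*Proof of Theorem 4.3.* Suppose that $|h\cdot\theta|\ge c|h|^{-w'}$ for all nonzero $h\in\mathbb Z^d$. By Dirichlet's pigeonhole principle, for each $T\ge1$ there is $h\ne0$ with $|h|\le CT^{1/(d-1)}$ and $|h\cdot\theta|\le1/T$. Take $T=C'/\min(s,1)$, with $C'$ so large that the first alternative of Lemma 4.2 fails. We obtain, for every $(Z,s,t)$,
$$\|\Sigma-\Sigma_0\|_F\ge c|h|^{-w'-1}\ge c\min(s,1)^{(w'+1)/(d-1)}. \tag{A.5}$$

For badly approximable $\theta$, use (A.4) and (A.5) with $w'=d-1$. Through (A.5), the upper bound on $1/s$ gives the lower bound on the error, and the upper bound on the error gives the lower bound on $1/s\asymp K$. For the second assertion, use the same inequalities with $w'>d-1$ arbitrarily close to $d-1$. ∎

*Proof of Theorem 4.4.* Put $Q=(p/\ell)^{1/5}$, which tends to infinity. Lemma A.3 with $w'=1$ gives $x\asymp Q$ and $k$ with $p\rho^2\le CpQ^{-4}=C\ell Q$. Also $\log(np)\le C\ell Q$. By Lemma A.1, (A.2) and Lemma A.4(a), we have $P_0(D\ge e^{-C\ell Q})\to1$. Lemma A.2 shows that, with high posterior probability,
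$$\|\Sigma-\Sigma_0\|_\infty\le MQ^{-2},\qquad\|G\|_\infty\le M\ell Q. \tag{A.6}$$

Work on this event. For distinct $i,j$ in the same true group, $c/s\le G_{ij}\le G_{ii}\le C/s$. Since $t\le\Sigma_{11}\le C$, we also have
$$u^TGu=(u^T\Sigma u-tn)/s\ge cn^2/s .$$
For the correct tree, $Q\ge(n/\log n)^{1/5}$, so $\ell=o(Q)$ and $s\ge c/(\ell Q)>MQ^{-2}$. For $i\in S_1$ and $j\in S_2$, (A.6) then gives $sG_{ij}<s$, so $G_{ij}=0$. Thus no column meets both groups.

For all three priors, Lemma A.4 now shows that the intersection of (A.6) with $\{1/s>M'Q\}$ has prior mass at most $2e^{-cM'\ell Q}$. Taking $M'$ large in (A.1) gives $1/s\le M'Q$ with high posterior probability.

It remains to prove the lower bounds. For any $\Sigma$, each $S_l$ contains a pair $i\ne j$ with $|\Sigma_{ij}-\theta_l|\le C\|\Sigma-\Sigma_0\|_F/n$. Use these two entries as the functionals $L_1,L_2$. The proofs of Lemma 4.2 and (A.5) then give
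$$\|\Sigma-\Sigma_0\|_F/n\ge c\min(s,1)^2,$$
with $c$ independent of $n$. Together with (A.6) and $1/s\le M'Q$, this yields $\|\Sigma-\Sigma_0\|_F\asymp nQ^{-2}$ and $G_{ii}\asymp1/s\asymp Q$. ∎

### A.4 Proof of Theorem 5.1

The statements about the minimizer are Lemma A.5(a). By (3) and Stirling's formula, $\log\Pi(m)=-J(m)+O(\log(2+|m|))$. The function $J$ is homogeneous of degree one, and $|m|\le C/s$ by (A.3). Hence, uniformly as $s+\|\Sigma-\Sigma_0\|_F\to0$,
$$s\log\{\Pi(m)\pi_A(s)\}=-J(sm)-b+o(1). \tag{A.7}$$
In this limit, $(sm,t)$ stays bounded and all its limit points belong to $\mathcal F$.

If $\theta$ is not commensurable, $h\cdot\theta$ takes arbitrarily small nonzero values. Theorem 4.2(i) and Lemma 4.2 then show that $s\to0$ in posterior probability. Choose $r_p\to0$ so that the event $\mathcal V=\{s+\|\Sigma-\Sigma_0\|_F\le r_p\}$ has high posterior probability.

Let $O$ be an open neighborhood of $(\mu^*,t^*)$, and let $\mathcal V'=\mathcal V\cap\{(sm,t)\notin O\}$. By compactness, there is $\delta>0$ such that $J(sm)\ge J(\mu^*)+4\delta$ on $\mathcal V'$ for large $p$. For each $(m,s,t)\in\mathcal V'$, Lemma A.5(b) applied to $G(m)$ provides $(m',s,t')$ with the same $\Sigma$ and with $J(sm')\le J(\mu^*)+\delta$.

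These two points have the same likelihood, and $\pi_X(t)/\pi_X(t')$ is bounded. By (A.7), the posterior density at the first is at most $e^{-\delta/s}$ times the density at the second. For given $s$ there are at most $(C/s)^{2^n}$ values of $m$. For given $(s,m,m')$, the map $t\mapsto t'$ is a translation. Summing and integrating gives
$$\Pi(\mathcal V'\mid X)\le\sup_{0<s\le r_p}(C/s)^{2^n}e^{-\delta/s}\to0.\qquad∎$$

### A.5 Proofs of Theorem 5.2 and Corollary 5.1

We use the following equidistribution theorem. If a random vector $\varrho\in\mathbb R^{d-1}$ has a density, then as $Q\to\infty$ the lattice
$$\mathcal L_Q=\big\{\big(k_0/Q,\ Q^{1/(d-1)}(k-k_0\varrho)\big):k_0\in\mathbb Z,\ k\in\mathbb Z^{d-1}\big\}$$
converges in distribution to $\mathcal L$. This is [15, Theorem 4] after passing to dual lattices, an operation that preserves the invariant measure. Note also that $p\epsilon^2=Q$ and $Q\epsilon=Q^{-1/(d-1)}$.

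**Step 1: the minimizer in (4).** Each sublevel set of the objective in (4) becomes compact when the origin is added. Hence a minimizer exists in every lattice. Suppose that lattices converge to one with a unique minimizer. Their nonzero vectors have lengths bounded away from zero, so the same compactness shows that their minimizers are eventually unique and converge. It also shows that the second smallest value of the objective stays separated from the smallest. In particular, the lattices with a unique minimizer form an open set.

This set has full measure. For distinct nonzero $j,j'\in\mathbb Z^d$, the difference between the objective at $Tj$ and at $Tj'$ is a rational function of $T\in\mathrm{SL}_d(\mathbb R)$. If $j,j'$ are proportional, it is a nonzero multiple of the first coordinate of $Tj$. Otherwise it is unbounded under shears that fix $Tj$ and add multiples of $Tj$ to $Tj'$. In either case it vanishes only on a null set. Likewise, $\zeta\ne0$ almost surely.

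**Step 2: the lattice of similarity matrices.** Let $U$ be the span of $z_1z_1^T,\dots,z_dz_d^T,I$, and let $\Lambda$ be the lattice of integer matrices in $U$. Let $U_0$ be the orthogonal complement of $\{\Sigma_0,I\}$ in $U$ for the norm $\|\cdot\|_0$, identified isometrically with $\mathbb R^{d-1}$. Every $G\in U$ can be written uniquely as
$$G\equiv \chi(G)\Sigma_0+PG\pmod{\mathbb RI},\qquad \chi(G)\in\mathbb R,\quad PG\in U_0 .$$
Define
$$\Gamma_p=\big\{\big(\chi(G)/Q,\ PG/(Q\epsilon)\big):G\in\Lambda\big\}.$$
This is a lattice in $\mathbb R\times U_0$, and its covolume $\Delta=\Delta(\theta)$ does not depend on $p$.

Since $I$ is primitive in $\Lambda$, it extends to a basis $I,W_0,\dots,W_{d-1}$. Write
$$\Sigma_0\equiv\omega\Big(W_0+\sum_{j\ge1}\varrho_jW_j\Big)\pmod{\mathbb RI}.$$
Then $\omega\ne0$ almost surely, and $\varrho$ has a density. Because
$$k_0W_0+\sum_{j\ge1}k_jW_j\equiv\frac{k_0}\omega\Sigma_0+\sum_{j\ge1}(k_j-k_0\varrho_j)W_j,$$
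the lattice $\Gamma_p$ is the image of $\mathcal L_Q$ under
$$(x,v)\mapsto\Big(x/\omega+\epsilon\sum_jv_j\chi(W_j),\ \sum_jv_jPW_j\Big).$$
This map converges to an invertible map that depends only on $\theta$. The equidistribution theorem also applies conditionally on any event of positive probability determined by $\theta$. Therefore $\mathcal L_Q$ is asymptotically independent of $\theta$.

Put $\kappa=b+J(\mu^*)>0$, and define
$$f(x,v)=\kappa x+\frac{\|v\|_0^2}{x^2},\qquad\beta_1=(\Delta^2\kappa^{1-d})^{1/(3d-1)},\qquad\beta_2=(\kappa\beta_1^3)^{1/2}.$$
Then $\beta_1\beta_2^{d-1}=\Delta$ and $f(\beta_1x,\beta_2v)=\kappa\beta_1(x+\|v\|_0^2/x^2)$. The law of $\mathcal L$ is invariant under linear maps of determinant $\pm1$. Hence
$$\widetilde\Gamma_p=\{(x/\beta_1,v/\beta_2):(x,v)\in\Gamma_p\}$$
converges in distribution to $\mathcal L$. Let $(x_p,v_p)$ minimize $f$ over the points of $\Gamma_p$ with $x>0$. By Step 1,
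$$(x_p/\beta_1,\ v_p/\beta_2)\to(\xi,\zeta)\quad\text{in distribution}. \tag{A.8}$$
Define $\Sigma_p(\theta)=\Sigma_0+\epsilon v_p/x_p$.

**Step 3: the posterior selects the minimizer.** Fix a $\theta$ that is not commensurable. Consider a subsequence along which $\Gamma_p$ converges to a lattice where $f$ has a unique minimizer $(x_*,v_*)$, with value $f_*$. For a posterior draw, put
$$x=1/(sQ),\qquad Y=(\Sigma-\Sigma_0)/\epsilon.$$
We claim that $(x,Y)\to(x_*,v_*/x_*)$ in posterior probability.

Let $S=XX^T/p$. Then
$$\log R(\Sigma)=-p\,\mathrm{KL}\big(N(0,\Sigma_0)\,\|\,N(0,\Sigma)\big)-\tfrac p2\operatorname{tr}\{(\Sigma^{-1}-\Sigma_0^{-1})(S-\Sigma_0)\}.$$
For bounded $Y$, the last term is $O_P(\sqrt p\,\epsilon)=O_P(\sqrt Q)$. Thus, uniformly over bounded $Y$,
$$\log R(\Sigma)=-Q\{\|Y\|_0^2+o_P(1)\}. \tag{A.9}$$

We first bound the denominator. Let $G_p\in\Lambda$ represent $(x_p,v_p)$, and put $s_p=1/(Qx_p)$. Then $\Sigma_p(\theta)-s_pG_p\in\mathbb RI$, and $G_p$ vanishes wherever $\Sigma_0$ does. For any $\delta>0$, Lemma A.5(b) gives a parameter $(m,s_p,t)$ with covariance $\Sigma_p(\theta)$. Allow $s$ to increase by a factor of at most $1+1/p$, and $t$ by at most $1/p$. This changes $\Sigma$ by $o(\epsilon)$. By (A.7), the resulting set has prior mass at least $\exp\{-Qx_*(\kappa+\delta+o(1))\}$. As $\delta$ is arbitrary, (A.9) gives
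$$D\ge\exp\{-Q(f_*+o_P(1))\}. \tag{A.10}$$
By Lemma A.2 and (A.3), we may therefore restrict attention to $x\le M$ and $\|Y\|_F\le M$.

On this set, the integer matrix $G=Qx(\Sigma_0+\epsilon Y-tI)$ is within $M^2Q\epsilon=o(1)$ of $U$. The subspace $U$ is defined by finitely many linear equations with integer coefficients. Hence, for large $p$, we have $G\in\Lambda$ and $Y\in U$. The point of $\Gamma_p$ corresponding to $G$ is
$$g=\big(x(1+\epsilon\chi(Y)),\ xPY\big).$$
It is nonzero and has length at most $Cx$, so $x\ge c$. Moreover, uniformly,
$$\kappa x+\|Y\|_0^2=f(g)+\|Y-PY\|_0^2+o(1).$$

Let $O$ be a neighborhood of $(x_*,v_*/x_*)$, and suppose that $(x,Y)\notin O$. If $g\ne(x_p,v_p)$, then $f(g)\ge f_*+c$ by Step 1. If $g=(x_p,v_p)$, then $(x,PY)=(x_*,v_*/x_*)+o(1)$, so $\|Y-PY\|_0\ge c$. In both cases $\kappa x+\|Y\|_0^2\ge f_*+\delta'$ for some fixed $\delta'>0$.

By (A.7), $\Pi(m)\pi_A(s)\le\exp\{-Q(\kappa x-o(1))\}$. There are at most $(CQ)^{2^n}$ values of $m$, we have $s\le1$, and $\pi_X$ integrates to one. With (A.9), the integral of $R\,d\Pi$ over the part of the restricted set outside $O$ is at most $\exp\{-Q(f_*+\delta'-o_P(1))\}$. Comparison with (A.10) proves the claim.

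**Step 4: conclusion.** Given $\delta>0$, Step 1 provides a compact set $\mathcal K$ of lattices with unique minimizers whose interior has measure at least $1-\delta$. For almost every $\theta$, Step 3 and a subsequence argument show that $(x,Y)-(x_p,v_p/x_p)\to0$ in probability along those $p$ for which $\widetilde\Gamma_p\in\mathcal K$. By Step 2, the event $\widetilde\Gamma_p\in\mathcal K$ has probability at least $1-\delta-o(1)$.

Dominated convergence in $\theta$, followed by $\delta\to0$, gives $(x,Y)-(x_p,v_p/x_p)\to0$ in probability under the joint law. This proves the last assertion of the theorem. By Theorem 5.1, $K=Qx|sm|$ with $|sm|\to|\mu^*|$. The limit law now follows from (A.8), with
$$c_1(\theta)=|\mu^*|\beta_1,\qquad c_2(\theta)=\kappa\beta_1.\qquad∎$$

*Proof of Corollary 5.1.* By Theorem 5.2, a ball of radius $o(\epsilon)$ about $\Sigma_p(\theta)$ has posterior probability tending to one. With probability tending to one, the smallest credible ball therefore meets it and has no larger radius. Its inflation then lies within $o(\epsilon)$ of $\Sigma_p(\theta)$. By (A.8) and $\zeta\ne0$, the quantity $\|\Sigma_p(\theta)-\Sigma_0\|_F/\epsilon$ is bounded away from zero in probability. ∎

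### A.6 Proof of Theorem 6.1

The true covariance has the form (1) with $\theta=(F_j,F_{j+1})$ and $t_0=1$. For a fixed integer $r$, take $k=(F_{j-r},F_{j+1-r})$ and $x=F_{j-r}/F_j$. The identity $|F_jF_{j+1-r}-F_{j+1}F_{j-r}|=F_r$ gives $\rho\le C_rK_0^{-2}$ in Lemma A.1. Since $x$ converges to a positive limit, (3) and Lemma A.4(a) give
$$\Pi(\mathcal N)\ge c_r(np)^{-2}\exp(-CnF_{j+2-r}).$$

Choose $r$ so that $CF_{j+2-r}\le K_0/200$ for large $j$. Since $p\rho^2\le C_r^2\delta nK_0$, we can then choose $\delta$ so that Lemma A.1 applies with $CB=nK_0/200$. As $\log(np)=o(nK_0)$, it follows that $P_0(D\ge e^{-nK_0/64})\to1$.

With $u=z_1-z_2$, we have $u^TG_0u=n^2K_0/4$ and $|u^T(G-G_0)u|\le n\|G-G_0\|_F$. Thus $\|G-G_0\|_F<nK_0/8$ implies $u^TGu\ge n^2K_0/8$. By Lemma A.4(b), this event has prior mass at most $2e^{-nK_0/32}$. Now apply (A.1). ∎

## B Proofs of Technical Lemmas

*Proof of Lemma A.1.* Put $\Sigma_1=\sum_l(k_l/x)z_lz_l^T+t_0I$. The matrix $\Sigma_1-\Sigma_0$ has rank at most $d$, and $-\rho\Sigma_0\preceq\Sigma_1-\Sigma_0\preceq\rho\Sigma_0$. On $\mathcal N$, we have $0\preceq\Sigma-\Sigma_1\preceq2\Sigma_0/(np)$. Hence $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I$ has eigenvalues in $[-1/4,3]$ and squared Frobenius norm at most $2d\rho^2+8/(np^2)$. Diagonalizing it shows that $-\log R(\Sigma)$ has mean and variance at most $CB$ under $P_0$.

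The same bounds hold for the average of $-\log R$ with respect to $\Pi(\cdot\mid\mathcal N)$. By Jensen's inequality, $-\log(D/\Pi(\mathcal N))$ is at most this average. Chebyshev's inequality completes the proof, as in [8, Lemma 8.1]. ∎

*Proof of Lemma A.2.* Put $r=M\sqrt{B/p}=o(1)$ and $S=XX^T/p$. Use the test $\phi=\mathbf 1\{\|S-\Sigma_0\|_\infty>r/2\}$. If $\|\Sigma\|_\infty\le2(C_0+1)$, Bernstein's inequality gives
$$P_\Sigma(|S_{ij}-\Sigma_{ij}|>r/2)\le2e^{-cpr^2}.$$
Thus $E_0\phi\le2n^2e^{-cM^2B}$. Also $E_\Sigma(1-\phi)\le2e^{-cM^2B}$ for every such $\Sigma$ with $\|\Sigma-\Sigma_0\|_\infty>r$.

If instead $\Sigma_{ii}>2(C_0+1)$ for some $i$, then $\phi=0$ implies $S_{ii}\le\Sigma_{ii}/2$, which has $P_\Sigma$-probability at most $e^{-cp}$. Consequently,
$$E_0\Pi(\|\Sigma-\Sigma_0\|_\infty>r\mid X)\le P_0(D<e^{-B})+E_0\phi+e^B\big(2e^{-cM^2B}+e^{-cp}\big),$$
which tends to zero for large $M$.

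Given $\alpha$, each $G_{ii}$ is Poisson$(\alpha)$, so $\Pi(G_{ii}\ge j)=2^{-j}$ for integers $j\ge0$. Since $\|G\|_\infty=\max_iG_{ii}$, the second assertion follows from a union bound and (A.1). ∎

*Proof of Lemma A.3.* Let $\omega_1,\dots,\omega_r$ be a $\mathbb Z$-basis of the additive group generated by the $\theta_l$. Then $\theta=T\omega$ and $\omega=T'\theta$ for integer matrices $T,T'$. By (2), $|g\cdot\omega|\ge c|g|^{-w'}$ for every nonzero $g\in\mathbb Z^r$.

Khintchine's flatness theorem (see [12]) gives a constant $F=F(r)$ with the following property: if a convex body in $\mathbb R^r$ contains no integer point, then for some nonzero $g\in\mathbb Z^r$ the function $y\mapsto g\cdot y$ varies by at most $F$ on it. Consider the body
$$\{x\omega+u:Q\le x\le2Q,\ \max_i|u_i|\le\delta\},\qquad\delta=CQ^{-1/w'}.$$
On it, the variation is $Q|g\cdot\omega|+2\delta|g|$. If $|g|\ge F/\delta$, the second term exceeds $F$. Otherwise the first term is at least $c(C/F)^{w'}$, which exceeds $F$ for large $C$. The body therefore contains an integer point $j$, and we take $k=Tj$. ∎

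*Proof of Lemma A.4.* (a) For IBP and the crossed tree, restrict to $q\in[1/3,2/3]$ and to the event that all internal nodes are $0$. This gives $\lambda(z_l)\ge e^{-Cn}$.

For the correct tree, put $a=\eta+(1-\eta)n/2$. Given $q$, a group is all zeros with probability $(1-q)^a$. It is all ones with probability between $1-(1-q)^\eta\ge\eta q$ and $q$. Hence
$$\eta/(a+1)\le\lambda(z_l)\le1/(a+1).$$
Since $H\le n$, assertion (a) follows.

For (b) and (c), the Poisson representation gives, for any function $g\ge0$,
$$\int\exp\Big\{\sum_zm_zg(z)\Big\}d\Pi=\Big\{1-\sum_z\lambda(z)(e^{g(z)}-1)\Big\}^{-1},$$
provided the sum on the right is less than one. By Markov's inequality, it suffices to bound this sum by $1/2$ for a suitable $g$.

(b) Take $g(z)=(u\cdot z)^2/(4n)$. The measure $\lambda$ is invariant under permutations within the groups of the prior, and $u$ sums to zero on each such group. For IBP there is a single group. By Hoeffding's comparison of sampling with and without replacement [10, Theorem 4], the average of $e^{\beta u\cdot z}$ over these permutations is at most $(\cosh\beta)^{|z|}\le e^{\beta^2|z|/2}$.

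Integrating over $\beta\sim N(0,1/(2n))$ shows that the average of $e^{g(z)}$ is at most
$$(1-|z|/(2n))^{-1/2}\le1+|z|/(2n).$$
Since $\sum_z\lambda(z)|z|=n$, the sum is at most $1/2$.

(c) Take $g(z)=2|z|^2n^{-2}\log n$ if $z$ lies within one group, and $g(z)=0$ otherwise. The columns $z_1,z_2$ contribute $O(n^{-1/2})$ to the sum. A proper subset of a group can arise only when both group nodes are $0$, in which case the leaves are exchangeable. Such subsets of size $j$ therefore have total $\lambda$-mass at most $2^{1-j}H\le2^{1-j}n$. For them, $e^g-1\le ge^g\le2j^2n^{-3/2}\log n$. The whole sum is $O(n^{-1/2}\log n)$, which is below $1/2$ for large $n$. ∎

*Proof of Lemma A.5.* (a) The set $\mathcal F$ is nonempty, compact and convex. Each of its points has $\mu\ne0$ supported on $\mathcal C$. The function $J$ is continuous and homogeneous, and it is positive at $\mu\neq0$ because $\sum_z\nu(z)<1$. By the log-sum inequality, $J(\mu+\mu')\le J(\mu)+J(\mu')$, with equality only for proportional vectors. Two minimizers must therefore be proportional, and hence equal.

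Let $e_i$ be the coordinate vectors, and identify $z$ with its support. For every $z$,
$$zz^T=\sum_{\{i,j\}\subset z}(e_i+e_j)(e_i+e_j)^T-(|z|-2)\sum_{i\in z}e_ie_i^T, \tag{B.1}$$
where the first sum is over pairs of distinct individuals. Start from the representation (1), and move half of $t_0I$ to the singleton columns. Use (B.1) to convert a small part of each $z_l$ into pairs. Then use (B.1) in reverse to create a still smaller amount of each $z\in\mathcal C$. This produces $(\mu^\circ,t^\circ)\in\mathcal F$ with $t^\circ>0$ and $\mu_z^\circ>0$ throughout $\mathcal C$.

As $\gamma\downarrow0$,
$$J\big((1-\gamma)\mu^*+\gamma\mu^\circ\big)=J(\mu^*)+\gamma\log\gamma\sum_{z:\,\mu_z^*=0}\mu_z^\circ+O(\gamma).$$
Minimality forces the sum to vanish, so $\mu_z^*>0$ on $\mathcal C$. In particular all singletons have positive weight, and $\Sigma_0-t^*I=G(\mu^*)$ is positive definite. The smallest eigenvalue of $\Sigma_0$ is $t_0$ because $d<n$. Hence $t^*<t_0$.

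(b) Let $(\mu,\tau)=(1-\gamma)(\mu^*,t^*)+\gamma(\mu^\circ,t^\circ)$, with $\gamma>0$ so small that $J(\mu)\le J(\mu^*)+\delta/2$. Then $\tau>0$. After adding an integer multiple of $I$ to $G$, we may write $\Sigma=sG+tI$ with $|t-\tau|\le s$. Put $\bar m_z=\lfloor\mu_z/s\rfloor$ and $V=G-G(\bar m)$. Then $V$ is a symmetric integer matrix, and
$$sV=(\Sigma-\Sigma_0)+(\tau-t)I+G(\mu-s\bar m)=O(r).$$
Write
$$V=\sum_{i<j}V_{ij}(e_i+e_j)(e_i+e_j)^T+\sum_i\Big(V_{ii}-\sum_{j\ne i}V_{ij}\Big)e_ie_i^T,$$
and obtain $m$ by adding these integer coefficients to $\bar m$. Then $G(m)=G$ and $sm=\mu+O(r)$.

For small $r$, the coordinates of $m$ in $\mathcal C$ are positive. For a pair outside $\mathcal C$, the coordinate is $V_{ij}=G_{ij}\ge0$, and all remaining coordinates are zero. Finally, $J(sm)\le J(\mu^*)+\delta$ for small $r$, by continuity. ∎
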